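# Lazy Hessians, Fresh Jacobians: Which Second-Order Products Can Stochastic Bilevel Optimization Skip?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergradient methods for bilevel optimization use Hessian-vector products (HVPs) and Jacobian-vector products (JVPs). The SO-Lazy-BiO framework reuses either both products or only the HVP, and obtains the same convergence rate in the two cases. We ask whether the two products are equally dispensable, and show that they are not. Suppose that the lower-level objective is smooth of order $p$ in the lower-level variable, and that an algorithm must reach $\mathbb E\|\nabla\ell\|^2\le\epsilon^2$ with the optimal $O(\epsilon^{-4})$ stochastic gradients. It then needs $\Theta(\epsilon^{-4})$ JVPs for every $p$. The number of HVPs it needs is $\Theta(\epsilon^{-4})$ for $p=1$, $\Theta(\epsilon^{-11/3})$ for $p=2$, $\Theta(\epsilon^{-18/5})$ for $p=3$, and **zero** for $p\ge4$. A single-loop method attains these counts. The lower bounds apply to all randomized algorithms, and each remains valid when the other product is noiseless. In particular, the known $\epsilon^{-4-2/p}$ barrier for first-order methods is due entirely to the JVP once $p\ge4$.

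## 1 Introduction

**1) Background and Motivation:** We study the stochastic bilevel problem

$$\min_x\ \ell(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),\tag{1}$$

where the upper-level (UL) objective $f$ may be nonconvex and the lower-level (LL) objective $g$ is strongly convex in $y$. Write $H=\nabla^2_{yy}g$ and $J=\nabla^2_{xy}g$. With all derivatives evaluated at $(x,y^*(x))$,

$$\nabla\ell(x)=\nabla_xf+Jz^*(x),\qquad Hz^*(x)=-\nabla_yf.\tag{2}$$

HVPs are used to find $z^*$, and JVPs to turn it into a hypergradient.

SO-Lazy-BiO [1] refreshes second-order information once every $N$ iterations. Its Option I reuses both products, while its Option II reuses the HVP and keeps the JVP fresh. Both options are given the guarantee of $O(N\epsilon^{-4})$ iterations. (The tolerance called $\epsilon$ in [1] is our $\epsilon^2$.) The HVP count is therefore $O(\epsilon^{-4})$ for every $N$, and the theory gives no reason to pay for fresh JVPs. Yet in the hyper-representation experiment of [1], Option II is about three times faster than Option I. This suggests a question about the problem itself.

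> **(Q)**: If the number of gradients is held at its optimal order, how rarely can each of the two products be evaluated, and is the answer the same for both?

**2) Technical Challenges:** The products look interchangeable. They are blocks of one Hessian action, and both can be replaced by gradient differences of spacing $s$, with bias $s^p$ and variance $s^{-2}$. Any separation must therefore come from how they *vary* along a trajectory. That trajectory moves in $x$, where we assume no additional smoothness. A lower bound faces a different obstacle: it must hide the descent direction from a noiseless JVP oracle, although by (2) that direction enters the hypergradient through a JVP.

Table 1 answers (Q). The smoothness order is that of the first-order literature [7, 15, 16], and $p=1$ is the setting of [1].

**Table 1.** Worst-case oracle counts.

| $p$ | HVPs, given $O(\epsilon^{-4})$ gradients | JVPs, given $O(\epsilon^{-4})$ gradients | Gradients, given no HVP | Gradients, given no JVP |
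|---|---|---|---|---|
| $1$ | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-6})$ | $\Omega(\epsilon^{-6})$ |
| $2$ | $\Theta(\epsilon^{-11/3})$ | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-9/2})$ | $\Omega(\epsilon^{-5})$ |
| $3$ | $\Theta(\epsilon^{-18/5})$ | $\Theta(\epsilon^{-4})$ | $\epsilon^{-4}\log^{\Theta(1)}(1/\epsilon)$ | $\Omega(\epsilon^{-14/3})$ |
| $\ge4$ | $0$ | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-4})$ | $\Omega(\epsilon^{-4-2/p})$ |

Our contributions are the following.

- We give an algorithm, Split-Lazy, that attains the upper bounds in Table 1. To our knowledge, the best earlier bounds in this model were $O(\epsilon^{-4})$ HVPs at the optimal gradient budget, and $O(\epsilon^{-4-2/p})$ gradients without HVPs.
- We prove the matching lower bounds. At the critical order $p=3$, a multiscale construction shows that removing all HVPs costs at least a logarithmic factor. The threshold $p=4$ is therefore exact.
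- We also solve the problem when only $\nabla_yg$, and not $\nabla_xg$, is smooth of order $p$ in $y$. The separation persists, and the threshold moves to $p=5$.

## 2 Related Work

① **Methods with second-order products:** Finite-time analysis of (1) goes back to Ghadimi and Wang [12]. SOBA [10] updates $x$, $y$ and $z$ together, and MA-SOBA [8] attains $O(\epsilon^{-4})$ calls to every oracle under standard smoothness. We use their search directions. Lazy Hessians have also been studied for Newton-type methods, both single-level [11] and bilevel [18]. Those works reuse a curvature matrix, whereas here the products are part of the gradient being estimated.

② **First-order methods and lower bounds:** Finite differences with a projected auxiliary variable appear in [17]. Chen et al. [7] obtained the rate $\tilde O(\epsilon^{-4-2/p})$. Gu et al. [14] proved the lower bound $\Omega(\epsilon^{-6})$ for $p=1$. Pan and Yang [15] and Wu et al. [16] established $\Theta(\epsilon^{-4-2/p})$ for every fixed $p$. These are the closest results, and they remove both products together.

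Our lower bounds use hidden chains and Bernoulli revelation [6, 3]. From [14–16] we borrow the split of a chain into a large uninformative part and a bounded informative part. As in [15], we disclose inner products with the hidden directions. Our JVP instance adapts the scalar instance of [15, 16], and we regard that bound as an extension of theirs. The HVP instances and their multiscale combination are new.

③ **Reusing and transporting estimates:** Our look-ahead update is implicit gradient transport [5, 9]. The decomposition over scales follows multilevel Monte Carlo [13], and Ishikawa [2] proposed refreshing fine levels less often than coarse ones. What we add is the observation that smoothness in $y$ alone makes these devices effective for $Hz$, even as $x$ moves.

## 3 Preliminaries

**1) Search Directions:** For $w=(x,y,z)$, define

$$D(w)=(D^x,D^y,D^z)=\big(\nabla_xf+Jz,\ \ \nabla_yg,\ \ Hz+\nabla_yf\big),$$

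with derivatives evaluated at $(x,y)$. Put $\operatorname{dir}(v)=v/\|v\|$ and $\operatorname{dir}(0)=0$.

**2) Difference Approximations of the HVP:** Let $a_0,\dots,a_p$ be the weights for which $\sum_ia_iQ(i)=Q'(0)$ for all polynomials $Q$ of degree at most $p$. For $0<s\le1$, define

$$G_s(w)=\frac1s\sum_{i=0}^pa_i\nabla_yg(x,y+isz),\qquad E_s(w)=G_s(w)-Hz.\tag{3}$$

Since $\sum_ia_i=0$, we also have

$$G_s(w)=\sum_{i=1}^p i\,a_i\int_0^1H(x,y+\tau isz)z\,d\tau.\tag{4}$$

For bounded $z$, formula (3) gives an unbiased estimate of $G_s$ from gradients, with variance $O(s^{-2})$. Formula (4), with $\tau$ uniform, gives one from HVPs with variance $O(1)$.

Set $\Gamma_0=G_1$ and $\Gamma_i=G_{2^{-i}}-G_{2^{1-i}}$ for $i\ge1$. For every depth $m\ge0$,

$$Hz=\sum_{i=0}^m\Gamma_i-E_{2^{-m}}.\tag{5}$$

**3) The Source of the Asymmetry:** The error $E_s$ has size $O(s^p)$. It also changes slowly: its Lipschitz constant in all of $w$ is $O(s^{p-1})$ (Lemma A.2). A level of (5) with spacing $s$ is thus $s^{-2}$ times more expensive to estimate than a gradient, but stays accurate $s^{1-p}$ times longer. Its net relative cost is $s^{p-3}$, which is summable over dyadic scales when $p>3$. The same argument for $Jz$ would need higher derivatives of $g$ involving *two* differentiations in $x$, and smoothness in $y$ does not control these.

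## 4 The Split-Lazy Algorithm

The algorithm keeps a separate *tracker* for each term of $D$. A tracker has a target $\Phi(w)$, an unbiased estimator $\hat\Phi(w)$, a stored value $v$, an accuracy $b$, an averaging weight $\beta$ and a radius $R$.

There are two ways to handle $Hz$. Option A tracks it directly. Option B tracks the terms of (5) for a depth $0\le m\le m_*$, and discards the last term when $m=m_*$. Here

$$m_*=\Big\lfloor\tfrac1p\log_2\tfrac1\epsilon\Big\rfloor,\qquad Z_m=\sum_{i=0}^m2^{i(3-p)/4},\qquad\lambda_i=\frac{2^{i(3-p)/4}}{Z_m}.$$

**Table 2.** The trackers. All have $\beta,R\le1$.

| Used in | Target | Estimated from | $b$ | $\beta$ | $R$ |
|---|---|---|---|---|---|
| A and B | $\nabla f$; $\nabla_yg$; $Jz$ | their own oracles | $\epsilon$ | $\epsilon^2$ | $\epsilon$ |
| A | $Hz$ | HVPs | $\epsilon$ | $\epsilon^2$ | $\epsilon^{p/(2p-1)}$ |
| B | $\Gamma_i$, $0\le i\le m$ | gradients, by (3) | $\lambda_i\epsilon$ | $(\lambda_i\epsilon2^{-i})^2$ | $\lambda_i\epsilon2^{i(p-1)}$ |
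| B, if $m<m_*$ | $-E_{2^{-m}}$ | HVPs, by (4) | $\epsilon$ | $\epsilon^2$ | $\epsilon2^{m(p-1)}$ |

The constants $\mu,L$ below come from Assumption 5.1, and $\Lambda$ from Lemma A.1.

---

**Algorithm 1: Split-Lazy**

1. Let $\eta$ be half the smallest value of $\beta R$ among the trackers, and let $T=\lceil1/(\epsilon\eta)\rceil$. Give each tracker the period $N=\lfloor\beta R/(2\eta)\rfloor$.
2. Set $w_0=0$. Initialize each tracker with the mean of $\lceil1/\beta\rceil$ estimates at $w_0$.
3. For $t=0,\dots,T-1$:
   - If $t>0$, refresh every tracker whose period $N$ divides $t$:
   $$v\leftarrow(1-\beta)v+\beta\,\hat\Phi\Big(w_{t-N}+\frac{w_t-w_{t-N}}\beta\Big).\tag{6}$$
   - Assemble an estimate $\hat D_t$ of $D(w_t)$ from the stored values.
   - With $\Pi$ the projection onto $\{\|z\|\le L/\mu\}$, set
   $$x_{t+1}=x_t-\tfrac{\mu\eta}{2L\Lambda}\operatorname{dir}(\hat D^x_t),\quad y_{t+1}=y_t-\eta\operatorname{dir}(\hat D^y_t),\quad z_{t+1}=\Pi\big(z_t-\eta\operatorname{dir}(\hat D^z_t)\big).$$
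4. Draw two independent uniform indices in $\{0,\dots,T-1\}$. Output $x_t$ for the one with the smaller $\|\hat D_t\|$.

---

In Option A, gradients and JVPs are evaluated at every iteration, and the HVP has period $\lfloor\epsilon^{-(p-1)/(2p-1)}\rfloor$. This is the schedule of Option II in [1]. The important change is in (6): the product is averaged, and it is evaluated *ahead* of the current iterate.

## 5 Theoretical Performance Analysis

### 5.1 Assumptions

Tensor norms are operator norms, and $p\ge1$ is a fixed integer.

**Assumption 5.1** (Objectives). *1)* $\nabla f$ is $L$-Lipschitz, and $\|\nabla_yf(x,y^*(x))\|\le L$. *2)* $g$ is $C^2$ and $\mu$-strongly convex in $y$. The maps $\nabla_yg$, $H$ and $J$ are $L$-Lipschitz in $(x,y)$. *3)* $\ell(0)-\inf\ell\le\Delta$ and $\|y^*(0)\|^2\le\Delta$.

**Assumption 5.2** (Order-$p$ Smoothness in $y$). The derivative $\nabla_y^{p+1}g$ exists and is *1)* $L$-Lipschitz in $y$, and *2)* $L$-Lipschitz in $x$.

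For $p=1$, Assumption 5.2 adds nothing. In general it follows from the assumption of [15] that $\nabla_y^p\nabla_yg$ and $\nabla_y^p\nabla_xg$ are $L$-Lipschitz in $y$. Indeed, integrating $\nabla_xg$ along a segment shows that $g(x,\cdot)-g(x',\cdot)$ has an $L\|x-x'\|$-Lipschitz $p$th derivative. Conversely, the hard instances behind Theorem 5.6 satisfy all the regularity assumptions of [15]. Table 1 therefore holds for their function class as well.

**Assumption 5.3** (Oracles). A *gradient* call estimates $\nabla f$, $\nabla_xg$ or $\nabla_yg$ at a chosen point. An *HVP* or *JVP* call estimates $Hz$ or $Jz$ for a chosen point and vector. Every call uses fresh randomness and is unbiased. The variance is at most $\sigma^2$ for gradients and $\sigma^2\|z\|^2$ for products.

As in [4], the estimators need not be derivatives of one common sample function, and samples cannot be reused. Our lower bounds concern this model. If a common sample can be evaluated at two points, gradient differences reproduce both products [17].

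**Definition 5.4** (Sufficient Budget). A finite budget $(n_G,n_H,n_J)$ is *sufficient* if some randomized algorithm never exceeds these numbers of gradient, HVP and JVP calls, and outputs $\hat x$ with $\mathbb E\|\nabla\ell(\hat x)\|^2\le\epsilon^2$ on every admissible instance, in every dimension.

Constants $c,C>0$ may change from line to line and depend only on $p,\mu,L,\sigma,\Delta$. Throughout, $\epsilon$ is sufficiently small. Lower bounds are proved for $\mu=1/2$, $L=3$, $\sigma=\Delta=1$, and hence hold for every larger class.

### 5.2 Main Results

**Theorem 5.5** (Convergence of Split-Lazy). *Under Assumptions 5.1–5.3, Algorithm 1 achieves $\mathbb E\|\nabla\ell(\hat x)\|^2\le C\epsilon^2$ with $O(\epsilon^{-4})$ JVPs. Moreover:*

*(a) Option A uses $O(\epsilon^{-4})$ gradients and $O(\epsilon^{-3-p/(2p-1)})$ HVPs.*

*(b) Option B uses $O(Z_m^4\epsilon^{-4})$ gradients and $O(2^{-m(p-1)}\epsilon^{-4})$ HVPs. It uses no HVP when $m=m_*$.*

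Rescaling $\epsilon$ removes the constant $C$. The proof is in Appendix B.

**Theorem 5.6** (Lower Bounds). *Under Assumptions 5.1–5.3, every sufficient budget satisfies the following.*

*(a) $n_J+\epsilon^{2/p}n_G\ge c\,\epsilon^{-4}$.*

*(b) $n_H+s^2n_G\ge c\,s^{p-1}\epsilon^{-4}$ for every $s\in[\epsilon^{1/p},\epsilon^{1/(2p-1)}]$.*

*(c) If $p=3$, then for every integer $1\le q\le c\log(1/\epsilon)$, either $n_G\ge c\,q\,\epsilon^{-4}$ or $n_H\ge c\,8^{-q}\epsilon^{-18/5}$.*

*Part (a) holds even with noiseless HVPs, and parts (b) and (c) hold even with noiseless JVPs.*

The proof is in Appendix C. We also use [3, Theorem 3]: every randomized algorithm needs $\Omega(\Delta L\sigma^2\epsilon^{-4})$ stochastic gradients to reach $\mathbb E\|\nabla F\|\le\epsilon$ on $L$-smooth functions $F$ with initial gap $\Delta$. Taking $f=F(x)$ and $g=y^2/2$ shows that $n_G=\Omega(\epsilon^{-4})$ is always necessary.

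**Corollary 5.7** (Optimal Laziness). *Table 1 holds. In its first two columns of counts, $n_G$ is any sufficiently large constant multiple of $\epsilon^{-4}$, and the implied constants may depend on that multiple. One algorithm attains both counts.*

*Proof.* For the upper bounds, use Option A when $p\le3$ and HVPs are allowed. Otherwise use Option B with $m=m_*$. For $p=1$, $2$, $3$ and $p\ge4$, the factor $Z_{m_*}^4$ is of order $\epsilon^{-2}$, $\epsilon^{-1/2}$, $\log^4(1/\epsilon)$ and $1$, respectively.

The two JVP lower bounds follow from Theorem 5.6(a). For $p\le2$, apply part (b) with $s=\epsilon^{1/(2p-1)}$ when $n_G=O(\epsilon^{-4})$, and with $s=\epsilon^{1/p}$ when $n_H=0$. For $p=3$, apply part (c) with a large constant $q$ in the first case, and with $q=\lfloor c\log(1/\epsilon)\rfloor$ in the second. ∎

For $p=2$, the bounds also match at all intermediate gradient budgets.

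**Corollary 5.8** (The Case $p=2$). *If $C\epsilon^{-4}\le n_G\le c\,\epsilon^{-9/2}$, the least sufficient number of HVPs is $\Theta(\min\{\epsilon^{-11/3},\epsilon^{-8}/n_G\})$.*

*Proof.* Use the better of Option A and Option B with the largest affordable depth, noting that $Z_m^4=\Theta(2^m)$. For the lower bound, take $s=\min\{\epsilon^{1/3},c'\epsilon^{-4}/(2n_G)\}$ in Theorem 5.6(b), where $c'$ is the constant of that theorem. ∎

The separation is useful because the JVP is often the easier product. In data weighting, $g(x,y)=\sum_n\omega_n(x)g_n(y)$ with known weights, so $Jz=\sum_n\langle\nabla g_n(y),z\rangle\nabla\omega_n(x)$. Whenever the assumptions hold with $p\ge4$, Option B attains the optimal rate on such problems without differentiating any loss twice.

### 5.3 Performance Without a Smooth Jacobian

Part 2 of Assumption 5.2 amounts to smoothness of $J$ in $y$. If we drop it, only the smoothness of each LL problem $g(x,\cdot)$ remains. The separation survives, with different exponents.

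**Theorem 5.9.** *Suppose that Assumptions 5.1, 5.2(1) and 5.3 hold. Together with $O(\epsilon^{-4})$ JVPs, each of the following is sufficient:*

- *$O(\epsilon^{-4})$ gradients and $O(\epsilon^{-7/2-1/(2p)})$ HVPs;*
- *$O(\epsilon^{-4}+\epsilon^{-7/2-5/(2p)})$ gradients and no HVP.*

*Conversely, every sufficient budget satisfies Theorem 5.6(a) and*

$$n_H+\epsilon^{2/p}n_G\ge c\,\epsilon^{-7/2-1/(2p)}.$$

*At the optimal gradient budget, the least HVP count is therefore $\Theta(\epsilon^{-7/2-1/(2p)})$ for $p\le4$ and zero for $p\ge5$.*

## 6 Conclusion

At the optimal gradient budget, the longest possible average JVP period is constant for every $p$. The longest average HVP period is of order $1$, $\epsilon^{-1/3}$ and $\epsilon^{-2/5}$ for $p=1,2,3$, and is infinite afterwards. For smooth lower levels, an optimal lazy method must therefore treat the two products differently.

These are worst-case, dimension-free statements about the dependence on $\epsilon$. We have not optimized condition numbers or run experiments. The power of the logarithm in the HVP-free complexity at $p=3$ lies between one and four, and remains open.

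## A Supporting Lemmas

Let $\mathcal W=\{(x,y,z):\|z\|\le L/\mu+1\}$. The first lemma collects standard facts (compare [12, 10]).

**Lemma A.1.** *We have $\|z^*\|\le L/\mu$, and $y^*,z^*,\nabla\ell$ have a common Lipschitz constant $\Lambda\ge1$. For $w\in\mathcal W$, put $\tilde y=y-y^*(x)$ and $\tilde z=z-z^*(x)$. There are symmetric matrices $\mu I\preceq A,A'\preceq LI$ such that*

$$\|D^x-\nabla\ell(x)\|\le C(\|\tilde y\|+\|\tilde z\|),\qquad D^y=A\tilde y,\qquad\|D^z-A'\tilde z\|\le C\|\tilde y\|.\tag{7}$$

*Consequently, $\|D(w)\|$ and $\|\nabla\ell(x)\|+\|\tilde y\|+\|\tilde z\|$ are within constant factors of each other.*

*Proof.* Strong convexity makes $y^*$ $(L/\mu)$-Lipschitz. On its graph, $H^{-1}$, $J$ and $\nabla_yf$ are bounded and Lipschitz, so (2) gives the first claims. For (7), let $A$ be the mean of $H(x,\cdot)$ on the segment from $y^*(x)$ to $y$, let $A'=H(x,y)$, and subtract the identities (2). The relations (7) bound $\|D\|$ directly. Conversely, they bound $\tilde y$, then $\tilde z$, then $\nabla\ell$ in terms of $\|D\|$. ∎

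**Lemma A.2** (Regularity of Differences). *For $0<s\le1$, the following hold on $\mathcal W$.*

*(i) $G_s$ is $C$-Lipschitz, and its derivative is $(C/s)$-Lipschitz.*

*(ii) $\|E_s\|\le Cs^p$.*

*(iii) $E_s$ is $Cs^{p-1}$-Lipschitz.*

*Only (iii) uses Assumption 5.2(2).*

*Proof.* The first claim of (i) follows from (4). The second follows from (3), because $\nabla_yg$ has a Lipschitz derivative.

Let $\mathcal L\phi=s^{-1}\sum_ia_i\phi(is)-\phi'(0)$. This operator annihilates polynomials of degree at most $p$. Suppose that $\phi\in C^1$ and that $\phi^{(k)}$ is $B$-Lipschitz on $[0,p]$ for some $0\le k\le p$. Subtracting the Taylor polynomial of degree $k$ gives

$$\|\mathcal L\phi\|\le CBs^k.\tag{8}$$

Now $E_s(w)=\mathcal L\phi_w$, where $\phi_w(\tau)=\nabla_yg(x,y+\tau z)$. Taking $k=p$ proves (ii).

For (iii), we first check that $\nabla_y^{p+1}g$ is bounded. For a unit vector $z$, the $p$th forward difference of $\phi_w$ with step one has norm at most $2^{p-1}L$. It is a weighted average of $\phi_w^{(p)}$ over $[0,p]$, so $\|\phi_w^{(p)}(0)\|\le(2^{p-1}+p)L$. Polarization bounds the whole tensor.

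It follows from Assumption 5.2 that $\phi_w^{(p)}(\tau)=\nabla_y^{p+1}g(x,y+\tau z)[z]^p$ is $C$-Lipschitz in $w\in\mathcal W$, uniformly for $\tau\in[0,p]$. Apply (8) to $\phi_w-\phi_{w'}$ with $k=p-1$ and $B=C\|w-w'\|$. ∎

## B Theoretical Analysis of Split-Lazy

### B.1 Error of a Tracker

Call a tracker *valid* if it has the following properties on $\mathcal W$.

- **(T1)** Its estimator is unbiased with variance at most $Cb^2/\beta$.
- **(T2)** Its target $\Phi$ is $Cb/(\beta R)$-Lipschitz.
- **(T3)** Some $\tilde\Phi$ with $\|\Phi-\tilde\Phi\|\le Cb$ satisfies, whenever $w,w+d\in\mathcal W$ and $\|d\|\le R$,

$$\|\tilde\Phi(w+\beta d)-(1-\beta)\tilde\Phi(w)-\beta\tilde\Phi(w+d)\|\le C\beta b.\tag{9}$$

The left side of (9) is at most $2B\beta R$ for a $B$-Lipschitz map, and at most $B\beta R^2$ for a map with $B$-Lipschitz derivative. In particular, a $(Cb/R)$-Lipschitz target satisfies both (T2) and (T3).

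**Lemma B.1.** *A valid tracker satisfies $\mathbb E\|v-\Phi(w_t)\|^2\le Cb^2$ at every iteration $t$. It uses $O(1/(\epsilon\beta R))$ estimates in total.*

*Proof.* Each step has length at most $2\eta$, so the iterate moves at most $\beta R$ during a period. Put $\omega_k=w_{kN}$ and $d_k=(\omega_k-\omega_{k-1})/\beta$. Then $\|d_k\|\le R\le1$, so the point in (6) lies in $\mathcal W$.

Let $v_k$ be the stored value after refresh $k$, and let $e_k=v_k-\tilde\Phi(\omega_k)$. By (6) and (T3),

$$e_k=(1-\beta)e_{k-1}+\beta\zeta_k+r_k,\qquad\|r_k\|\le C\beta b,$$

where the $\zeta_k$ are martingale differences with $\mathbb E\|\zeta_k\|^2\le Cb^2/\beta$. The initial batch gives $\mathbb E\|e_0\|^2\le Cb^2$.

Unroll the recursion. The terms $r_k$ contribute at most $Cb$ in norm. By orthogonality, the noise contributes at most $C\beta b^2\sum_{j\ge0}(1-\beta)^{2j}\le Cb^2$ in mean square. Replacing $\tilde\Phi(\omega_k)$ by $\Phi(w_t)$, for $t$ in the same period, costs at most $Cb$ by (T2) and (T3).

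The number of estimates is at most $\lceil1/\beta\rceil+T/N$, where $N\ge\beta R/(4\eta)$ and $T\le2/(\epsilon\eta)$. ∎

### B.2 Descent with Inexact Directions

**Lemma B.2.** *Let $\varepsilon_t=\|\hat D_t-D(w_t)\|$. If $\mathbb E\varepsilon_t^2\le C\epsilon^2$ for all $t$, then $\mathbb E\|\nabla\ell(\hat x)\|^2\le C\epsilon^2$.*

*Proof.* Suppose that $d=Au+e$ with $\mu I\preceq A\preceq LI$. Writing $u=A^{-1}(d-e)$ gives

$$\langle u,\operatorname{dir}(d)\rangle\ge\frac{\|d\|}L-\frac{\|e\|}\mu\ge\frac\mu L\|u\|-\frac2\mu\|e\|.$$

The targets $y^*(x_t)$ and $z^*(x_t)$ move at most $\mu\eta/(2L)$ per step. The projection $\Pi$ does not increase the distance to $z^*(x_{t+1})$. Expanding squares and using (7), we obtain

$$\begin{aligned}\|\tilde y_{t+1}\|^2&\le\|\tilde y_t\|^2-\tfrac\mu L\eta\|\tilde y_t\|+C\eta(\varepsilon_t+\eta),\\ \|\tilde z_{t+1}\|^2&\le\|\tilde z_t\|^2-\tfrac\mu L\eta\|\tilde z_t\|+C\eta(\varepsilon_t+\|\tilde y_t\|+\eta).\end{aligned}$$

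Smoothness of $\ell$ and the inequality $\langle u,\operatorname{dir}(d)\rangle\ge\|u\|-2\|d-u\|$ give

$$\ell(x_{t+1})\le\ell(x_t)-\tfrac{\mu\eta}{2L\Lambda}\|\nabla\ell(x_t)\|+C\eta(\varepsilon_t+\|\tilde y_t\|+\|\tilde z_t\|+\eta).$$

Sum these three inequalities over $t$, in this order, using $\eta\le\epsilon$ and $\eta T\ge1/\epsilon$. With $\bar\varepsilon=T^{-1}\sum_t\varepsilon_t$, the time averages of $\|\tilde y_t\|$, $\|\tilde z_t\|$ and $\|\nabla\ell(x_t)\|$ are at most $C(\epsilon+\bar\varepsilon)$ on every run. By Lemma A.1, so is the time average of $\|\hat D_t\|$.

Let $t_1,t_2$ be the two random indices, and let $\hat t$ be the one selected. Then

$$\mathbb E\|\hat D_{\hat t}\|^2\le\mathbb E\big[\|\hat D_{t_1}\|\,\|\hat D_{t_2}\|\big]=\mathbb E\Big(\frac1T\sum_t\|\hat D_t\|\Big)^2\le C\epsilon^2.$$

Finally, Lemma A.1 gives $\|\nabla\ell(x_{\hat t})\|\le C(\|\hat D_{\hat t}\|+\varepsilon_{t_1}+\varepsilon_{t_2})$. ∎

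### B.3 Proof of Theorem 5.5 and of the Upper Bounds in Theorem 5.9

The targets $\nabla f$, $\nabla_yg$ and $Jz$ are $C$-Lipschitz on $\mathcal W$, and their estimators have variance at most $C$. Their trackers are therefore valid and cost $O(\epsilon^{-4})$ calls.

*Option A.* Properties (T1) and (T2) are immediate. For (T3), write $Hz=G_s-E_s$ with $s=\epsilon^{1/(2p-1)}$, so that $R=s^p$. By Lemma A.2, the left side of (9) for $\tilde\Phi=Hz$ is at most

$$C\beta\,(R^2/s+s^{p-1}R)=2C\beta\epsilon.$$

The tracker uses $O(\epsilon^{-3}/R)$ HVPs, as claimed.

*Option B.* The level $\Gamma_i$ is $C2^{-i(p-1)}$-Lipschitz. For $i=0$ this is Lemma A.2(i). For $i\ge1$ it follows from Lemma A.2(iii), since $\Gamma_i=E_{2^{-i}}-E_{2^{1-i}}$. This Lipschitz constant equals $Cb/R$, and the variance is at most $C4^i=Cb^2/\beta$. Thus the trackers are valid, with constants independent of $i$. Their total cost is

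$$C\epsilon^{-4}\sum_{i=0}^m\lambda_i^{-3}2^{i(3-p)}=CZ_m^4\epsilon^{-4}$$

gradients. If $m<m_*$, the tracker for $-E_{2^{-m}}$ is valid by Lemma A.2(iii) and costs $O(2^{-m(p-1)}\epsilon^{-4})$ HVPs. If $m=m_*$, the discarded term has norm at most $C\epsilon$ by Lemma A.2(ii).

In both options the accuracies $b$ sum to $O(\epsilon)$. Lemma B.1, Minkowski's inequality and Lemma B.2 complete the proof of Theorem 5.5.

*Theorem 5.9.* Take $s=\epsilon^{1/p}$, $b=\epsilon$, $R=\sqrt{\epsilon s}$ and $\tilde\Phi=G_s$. Either track $Hz$ from HVPs with $\beta=\epsilon^2$, or track $G_s$ from gradients with $\beta=\epsilon^2s^2$. By Lemma A.2(i)–(ii), both trackers are valid and approximate $Hz$ to $O(\epsilon)$ in root mean square. They cost $O(\epsilon^{-7/2}s^{-1/2})$ and $O(\epsilon^{-7/2}s^{-5/2})$ calls, respectively. Lemma B.2 applies as before. ∎

## C Theoretical Analysis of the Lower Bounds

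In the HVP instance, $x$ selects which hidden direction is active, but the direction itself appears only in derivatives taken with respect to $y$. A JVP returns a gradient in $x$, so it reveals only inner products with that direction.

### C.1 A Hidden Chain

Fix four smooth functions on $\mathbb R$, each constant near $+\infty$ and near $-\infty$:

- $\chi$ takes values in $[0,1]$, equals $1$ on $(-\infty,1/2]$, and equals $0$ on $[1,\infty)$.
- $\varphi$ takes values in $[0,1]$, equals $1$ on $[-2,2]$, and vanishes outside $(-3,3)$.
- $\psi$ satisfies $|\psi(t)|\le|t|$, equals $t$ on $[-4,4]$, and vanishes outside $(-5,5)$.
- $S$ is nondecreasing, satisfies $|S|\le1$, vanishes on $[-1,1]$, and has $S'(t)>0$ for $2\le|t|\le3$.

Given orthonormal vectors $u_1,\dots,u_M$, a radius $\varrho\ge M$ and a constant $K\ge1$, put $\xi_j=\langle u_j,X\rangle$ and $B_j=\sum_{l<j}\varphi(\xi_l)$. Define

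$$\pi_j(X)=\chi\Big(\frac{\|X\|^2}{\varrho^2}\Big)\varphi(\xi_j)\chi(B_j),\qquad P(X)=\sum_j\pi_j(X)\xi_j,$$

$$F(X)=\frac{\|X\|^2}8-K\chi\Big(\frac{\|X\|^2}{\varrho^2}\Big)\sum_jS(\xi_j).$$

The weights $\pi_j$ softly select the first coordinate that is still near zero. Below we choose $K$ large, then the ratio $\varrho/M$ large, and then a constant $\kappa\le1/12$ small. In Lemmas C.1–C.3, $C$ is independent of these choices.

**Lemma C.1.** *We have $\sum_j\pi_j\le2$. For every $k$ and all unit vectors $e_1,\dots,e_k$,*

$$\sum_j\big|\nabla^k\pi_j(X)[e_1,\dots,e_k]\big|\le C_k,$$

*where $C_k$ is independent of $M$, $\varrho$ and the dimension. Moreover, $\|\nabla^2F\|\le CK$ and $\|\nabla F-X/4\|\le CK\sqrt M$.*

*Proof.* Let $I=\{j:B_j<1\}$. For $j\notin I$, the function $\pi_j$ and all its derivatives vanish at $X$. The set $I$ is an initial segment, so $\sum_{j\in I}\varphi(\xi_j)<2$.

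We claim that $\sum_{j\in I}|\varphi^{(k)}(\xi_j)|\prod_{l\le k}|\langle u_j,e_l\rangle|\le C_k$. The case $k=0$ was just shown. For $k=1$, use Cauchy–Schwarz and the inequality $(\varphi')^2\le2\|\varphi''\|_\infty\varphi$, which holds because $\varphi\ge0$. For $k\ge2$, use $\sum_j|\langle u_j,e_1\rangle\langle u_j,e_2\rangle|\le1$.

The claim also bounds the derivatives of $B_j$, and hence of $\chi(B_j)$, for $j\in I$. The $k$th derivative of the radial factor is $O(\varrho^{-k})$. The product rule now gives the bound for the $\pi_j$.

The function $\sum_jS(\xi_j)$ has value, gradient and Hessian bounded by $M$, $C\sqrt M$ and $C$. Since $\varrho\ge M$, the bounds for $F$ follow. ∎

Consequently, if functions $\phi_j$ and their derivatives up to a fixed order are uniformly bounded, the same is true of $\sum_j\pi_j\phi_j$. This applies to $P=\sum_j\pi_j\psi(\xi_j)$, and $|P|\le6$.

### C.2 The Instances

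**The HVP instance.** Take an integer $q\ge1$, a number $0<\delta\le1$, and scales $s_i=2^{1-i}s_1$ and $R_i$, for $1\le i\le q$, such that

$$\delta\le s_i^p\le1,\qquad\sqrt{\delta s_i}\le R_i\le s_i.\tag{10}$$

In particular, $\delta\le R_i$. When Assumption 5.2(2) is required, we also impose

$$R_i\ge\delta s_i^{1-p}.\tag{11}$$

We use $q$ chains in orthogonal spaces. Chain $i$ has length $M_i=\lfloor1/(\delta R_i)\rfloor$, directions $u_{ij}$, radius $\varrho_i$ and functions $\pi_{ij},P_i,F_i$. Write $x=(x^1,\dots,x^q)$ and $y=(y_0,\bar y)$, where $y_0\in\mathbb R$ and $\bar y=(\bar y^1,\dots,\bar y^q)$. With $X^i=x^i/R_i$ and $\alpha=\kappa\delta/q$, define

$$f=y_0+\alpha\sum_iR_iF_i(X^i),\qquad g=\frac12y_0^2+\frac12\|\bar y-x\|^2+\sum_ih_i,$$

$$h_i=\alpha s_i^2\,\psi\Big(\frac{y_0}{s_i}\Big)\sum_j\pi_{ij}(X^i)\,\psi\Big(\frac{\langle u_{ij},\bar y^i\rangle}{s_i}\Big).$$

To *mask a term with probability $\theta$*, toss an independent coin with success probability $\theta$. Multiply the term by $1/\theta$ on success and by zero otherwise. All oracles are exact, with two exceptions:

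- The $\nabla_yg$ oracle masks each term $\nabla_{\bar y^i}h_i$ with probability $\theta_i=\frac15(\delta s_i/q)^2|\psi(y_0/s_i)|$. When $\theta_i=0$, the term is already zero.
- The HVP oracle masks each term $\nabla_{yy}^2h_i\,z$ with probability $\theta_i=\delta^2/q$.

**The JVP instance.** Take $q=1$, $R_1=\delta$, $s_1=\delta^{1/p}$ and a scalar variable $y=y_0$. Keep $f$, and set

$$g=\tfrac12y_0^2+h_1,\qquad h_1=\alpha\delta s_1\psi(y_0/s_1)P_1(X^1).$$

Mask $\nabla_xg$ with probability $\theta_1=\delta^2s_1^2$, and mask the JVP with probability $\theta_1=\delta^2$. The other oracles are exact.

**Lemma C.2.** *For small $\kappa$, the instances satisfy Assumptions 5.1, 5.2(1) and 5.3 with $\mu=1/2$, $L=3$ and $\sigma=\Delta=1$. Assumption 5.2(2) holds for the JVP instance, and for the HVP instance under (11). Moreover,*

$$y_0^*(x)=-\frac{\alpha\sum_iR_iP_i(X^i)}{1-\|v\|^2},\tag{12}$$

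*where $v=\alpha\sum_{i,j}\pi_{ij}u_{ij}$ for the HVP instance and $v=0$ for the JVP instance.*

*Proof. Smoothness.* By Lemma C.1, the bounds

$$\|\nabla_x^a\nabla_y^bh_i\|\le C\frac\kappa q\,\delta s_i^{2-b}R_i^{-a}\quad\text{and}\quad\|\nabla_x^a\nabla_y^bh_1\|\le C\kappa\,\delta^{2-a}s_1^{1-b}$$

hold for the HVP and JVP instances, respectively. By the choice of scales, they are at most $C\kappa/q$ for

$$(a,b)\in\{(2,0),(1,1),(0,2),(2,1),(1,2),(0,3),(0,p+2)\}.$$

The same is true for $(a,b)=(1,p+1)$, using (11) in the HVP instance. Summing over $i$ gives all the conditions on $g$, since its quadratic part has Hessian norm at most two. Also $\|\nabla_yf\|=1$ and $\|\nabla^2f\|\le CK\max_i\alpha/R_i\le CK\kappa$.

*Variance.* In the HVP instance, $\|\nabla_{\bar y^i}h_i\|\le C\alpha s_i|\psi(y_0/s_i)|$. Because the scales are dyadic,

$$\sum_i|\psi(y_0/s_i)|\le\sum_{i:\,|y_0|\le5s_i}|y_0|/s_i\le10.\tag{13}$$

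The gradient variance is thus at most $C\kappa^2$. The HVP variance is at most $q\cdot C\alpha^2\|z\|^2/(\delta^2/q)=C\kappa^2\|z\|^2$. In the JVP instance, $\|\nabla_xg\|\le C\kappa\delta s_1$ and $\|J\|\le C\kappa\delta$ give the same bounds.

*LL solution.* In the HVP instance, $\|v\|^2\le2q\alpha^2\le1/2$. Define $y_0$ by (12), that is, $y_0=-\langle v,x\rangle/(1-\|v\|^2)$, and let $\bar y=x-y_0v$. Then $|y_0|\le12\kappa\delta\le s_i$ for all $i$. Whenever $\pi_{ij}\ne0$,

$$|\langle u_{ij},\bar y^i\rangle|\le3R_i+\alpha|y_0|<4s_i.$$

Near this point, therefore, $\sum_ih_i(x,\cdot)=y_0\langle v,\bar y\rangle$. The two components of $\nabla_yg$ are $y_0+\langle v,\bar y\rangle$ and $\bar y-x+y_0v$, and both vanish. Strong convexity identifies the point as $y^*(x)$. In the JVP instance, $\partial_yg=y_0+\alpha\delta P_1$ for $|y_0|\le4s_1$, which gives (12) again.

*Initial gap.* We have $y^*(0)=0$ and $\ell(0)=0$. Moreover, $\ell\ge-12\kappa-\alpha K\sum_iR_iM_i\ge-\kappa(12+K)$. ∎

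### C.3 Unfinished Chains Force a Large Hypergradient

Call $x$ *$k$-blind for chain $i$* if either $\|X^i\|\ge\varrho_i$, or $|\langle u_{ij},X^i\rangle|\le1$ for all $j>k$.

**Lemma C.3.** *If $x$ is $k$-blind for chain $i$ with $k<M_i$, then $\|\nabla_{x^i}\ell(x)\|\ge\alpha/2$.*

*Proof.* We have $\nabla_{x^i}\ell=\alpha\nabla F_i(X^i)+\nabla_{x^i}y_0^*$. In (12), the numerator is at most $\delta$ in absolute value, and its $x^i$-gradient has norm at most $C\alpha$. The denominator is at least $1/2$, and its $x^i$-gradient has norm at most $C\alpha^2/R_i$. Since $\delta\le R_i$, it follows that $\|\nabla_{x^i}y_0^*\|\le C\alpha$. We now suppress the index $i$ and distinguish three cases.

*Case 1: $\|X\|^2\ge\varrho^2/2$.* Lemma C.1 gives $\|\nabla F\|\ge\varrho/6-CK\sqrt M$. This proves the claim when $\varrho/M$ is large.

In the other cases the radial factor equals one near $X$.

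*Case 2: some $j$ has $2\le|\xi_j|\le3$.* The derivative of $\ell$ along $u_j$ is at most $\alpha(3/4-KS'(\xi_j)+C)$. This is at most $-\alpha/2$ when $K$ is large.

*Case 3: neither of the above.* Every $\varphi(\xi_j)$ is locally constant, with value $0$ or $1$. Let $j$ be the first index with $|\xi_j|<2$, which exists because $|\xi_M|\le1$. Locally, $\pi_j=1$ and the other weights of this chain vanish. By (12), the derivative of $y_0^*$ along $u_j$ is $-\alpha/(1-\|v\|^2)\le-\alpha$. Since $S'\ge0$, the derivative of $\ell$ is at most $\alpha\xi_j/4-\alpha\le-\alpha/2$. ∎

### C.4 Directions Are Revealed Only by Successful Coins

Let chain $i$ live in $\mathbb R^{M_id_0}$, divided into $M_i$ blocks of dimension $d_0$. Draw the $u_{ij}$ independently, each uniformly from the unit sphere of its own block.

**Lemma C.4.** *Consider an algorithm making at most $n$ calls. Suppose that*

$$\sum_{\text{calls}}\sum_i\theta_i/M_i\le q/4$$

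*for every sequence of queries within its budget, where $\theta_i=0$ for exact oracles. If $d_0$ is large enough, then $\mathbb E\|\nabla\ell(\hat x)\|^2\ge\kappa^2\delta^2/(8q)$, with the expectation also taken over the directions.*

*Proof.* Let $k_i$ count the successful coins of chain $i$.

*Step 1: the form of the answers.* By the chain rule, each vector block of an answer has the form $a+\sum_{i,j}\gamma_{ij}u_{ij}$. The vector $a$, the coefficients $\gamma_{ij}$ and the scalar component of the answer depend only on the query, the coins, and the inner products of the directions with the query vectors. There are at most three query vectors: $x$, $\bar y$ and the corresponding part of $z$.

An explicit vector $u_{ij}$ can arise in two ways.

- It can come from differentiating $S$ or $\varphi$ in $x$. Its coefficient then contains the radial factor of chain $i$, and also $S'$ or $\varphi'$ evaluated at $\langle u_{ij},X^i\rangle$. At a $k$-blind point, this coefficient vanishes for $j>k$.
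- It can come from differentiating the factor $\psi(\langle u_{ij},\cdot\rangle)$ in $h_i$. This happens only in masked terms, and the coefficient contains $\pi_{ij}$. At a $k$-blind point, $\pi_{ij}=0$ for $j>k+1$, because either the radial factor vanishes or $B_j\ge1$.

Define a *truncated oracle* that deletes all terms $\gamma_{ij}u_{ij}$ with $j>k_i$, where $k_i$ includes the current call. The true and truncated answers agree whenever the query is $k_i$-blind for every chain $i$, with $k_i$ counted before the call.

*Step 2: the truncated run stays blind.* Run the algorithm against the truncated oracle, generating the coins from independent uniform seeds. Fix $(i,j)$, and condition on these seeds, the algorithm's randomness and all the other directions.

While $k_i<j$, the run depends on $u=u_{ij}$ only through adaptively chosen inner products. Collect the query vectors chosen while $k_i<j$, and add the output if $k_i<j$ at the end. Let $V$ be the span of their components in the block of $u$. There are at most $r=3n+1$ such vectors.

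Orthonormalize them in the order chosen. Given the earlier inner products, the component of $u$ orthogonal to the earlier vectors is uniform on a sphere of radius at most one, in dimension at least $d_0-r$. The next squared inner product thus has conditional mean at most $1/(d_0-r)$. Hence

$$\mathbb E\|\operatorname{proj}_Vu\|^2\le\frac r{d_0-r}.$$

For large $d_0$, Markov's inequality and a union bound show that, with probability at least $3/4$, we have $\|\operatorname{proj}_Vu_{ij}\|\le1/\varrho_i$ for every $(i,j)$. On this event, every query and the output are $k_i$-blind for every chain. By Step 1 and induction, the true and truncated runs coincide.

*Step 3: counting.* In the truncated run, the expected number of chains that end with $k_i\ge M_i$ is at most $\sum_i\mathbb Ek_i/M_i\le q/4$. The expected number of chains for which the event of Step 2 holds and $k_i<M_i$ is therefore at least $3q/4-q/4=q/2$. By Lemma C.3, each such chain contributes at least $\alpha^2/4$ to $\|\nabla\ell(\hat x)\|^2$. The total is at least $q\alpha^2/8=\kappa^2\delta^2/(8q)$. ∎

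### C.5 Proof of Theorem 5.6 and of the Lower Bound in Theorem 5.9

Set $\delta=3\sqrt q\,\epsilon/\kappa$. The bound in Lemma C.4 then equals $9\epsilon^2/8$, and some fixed choice of directions attains at least this average. A sufficient budget must therefore violate the hypothesis of that lemma. Note that $M_i\ge1/(2\delta R_i)$.

For the JVP instance, we obtain $2\delta^4(n_J+\delta^{2/p}n_G)>1/4$. This proves Theorem 5.6(a).

For the HVP instance, using (13), we obtain

$$n_H\max_iR_i+\frac{2n_G}{q^2}\max_iR_is_i^2>\frac q{8\delta^3}.\tag{14}$$

It remains to choose the scales.

*Theorem 5.6(b).* Take $q=1$, $s_1=3s/\kappa$ and $R_1=\max\{\sqrt{\delta s_1},\delta s_1^{1-p}\}$. Since $s\ge\epsilon^{1/p}$, conditions (10) and (11) hold for small $\epsilon$. Since $s\le\epsilon^{1/(2p-1)}$, we have $R_1\le C\epsilon s^{1-p}$. Dividing (14) by $R_1$ gives the claim.

*Theorem 5.6(c).* Take $s_1=\delta^{1/5}$ and $R_i=\delta s_i^{-2}$. Conditions (10) and (11) hold provided that $8^{q-1}\le\delta^{-2/5}$, which is true for $q\le c\log(1/\epsilon)$. Here $R_is_i^2=\delta$ at every scale, and $\max_iR_i=4^{q-1}\delta^{3/5}$. By (14), either

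$$n_G>\frac{q^3}{32\delta^4}\ge c\,q\,\epsilon^{-4},\qquad\text{or}\qquad n_H>\frac{q\,4^{-q}}{4\delta^{18/5}}\ge c\,8^{-q}\epsilon^{-18/5}.$$

*Theorem 5.9.* Condition (11) is no longer needed. Take $q=1$, $s_1=\delta^{1/p}$ and $R_1=\sqrt{\delta s_1}$. Then (14) becomes $n_H+2\delta^{2/p}n_G>\frac18\delta^{-7/2-1/(2p)}$, as required. ∎
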